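# The Regular Simplex Is the Optimal Gaussian Quantizer: Sharp Constants for Joint $B$-Bit Vector Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-point quantizer replaces a random vector by the nearest of $k$ codewords. Let $X\sim\mathcal N(0,I_d)$, let $e_k$ be the expected maximum of $k$ independent standard normals, and put
$$Q_k=\frac{k}{k-1}\,e_k^2 .$$
We prove that every $k$-point quantizer of $X$ has mean squared error at least $d-Q_k$. For $2\le k\le d+1$ the bound is attained, and the only optimal codebooks are the centered regular simplices of radius $\sqrt{Q_k}$. No assumption is made on codeword norms or cell probabilities. The equal-norm case is the simplex mean width inequality.

For $k=2^B\le d+1$, the theorem determines the optimal constant over all joint $B$-bit encoders in three problems. The largest trace of the Fisher information about a Gaussian mean is $Q_k/\sigma^2$. The minimax second moment of pointwise-unbiased compression over $\|\mu\|_2\le c\sigma\sqrt d$ is $(1+o(1))(1+c^2)\sigma^2d^2/Q_k$ as $d\to\infty$. The minimax squared error of smooth $\alpha$-strongly convex optimization from $T$ compressed Gaussian gradients is $(1+o(1))\sigma^2d^2/(\alpha^2Q_kT)$ as $T\to\infty$.

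## 1 Introduction

Kim (2026) proved lower bounds for stochastic optimization when each Gaussian gradient is reduced to $B$ bits. Jiang, Gao and Cai (2026) matched the order of these bounds on Kim's quadratic family. They solved the scalar one-bit unbiased compression problem exactly and applied its solution to separate coordinates. They left open the optimal constant for encoders that use the $B$ bits jointly.

Behind this question is a basic problem of quantization theory:
$$\text{minimize}\quad \mathbb E\min_{i\le k}\|X-c_i\|^2\quad\text{over } c_1,\dots,c_k\in\mathbb R^d. \tag{1}$$
This is $k$-means clustering of the standard Gaussian. When $k\le d+1$, the regular simplex is the natural candidate. Symmetry alone does not justify it: for Gaussian channel coding under an average energy constraint, codewords of unequal norms can beat the simplex (Steiner, 1994).

We solve (1) for every $k\le d+1$. The first step removes the angles between codewords and leaves a problem about $k$ independent positive variables with different scales. The second step shows that unequal scales cannot be stationary for that problem.

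**Contributions.**

1. **Exact Gaussian quantization.** We find the optimal value of (1) and all its minimizers for $k\le d+1$ (Theorem 1). This gives the sharp Fisher information bound for $k$-valued messages (Corollary 2).
2. **Joint unbiased compression.** We find the leading minimax constant over arbitrary public-coin vector codes (Theorem 5).
3. **Fixed-bit optimization.** We find the exact asymptotic constant for smooth strongly convex objectives. Gradient means need not be small relative to the noise (Theorem 6).

**Scope.** The converse in Theorem 1 holds in every dimension, but attainment needs $k\le d+1$, that is, $B\le\log_2(d+1)$. Theorem 1 and Corollary 2 are nonasymptotic. Theorem 5 concerns a Euclidean ball of means and has relative error $O(\sqrt{\log d/d})$. Theorem 6 takes $T\to\infty$ in fixed dimension.

## 2 Related Work and the Equal-Norm Precedent

**Gaussian quantization.** The scalar and high-resolution theories are described by Graf and Luschgy (2000). Flury (1990) treats two codewords in any dimension. We know of no earlier solution of (1) for general $k\le d+1$.

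**Simplex inequalities.** With all codeword norms equal, (1) becomes the simplex mean width conjecture, surveyed by Litvak (2018). Mulgund (2026) obtained that inequality from a resolution of the weak simplex conjecture. His method applies a correlation inequality for centered log-concave functions, in the line of Nakamura and Tsuji (2025), to exponentially tilted half-lines. Lemmas 8 and 9 follow these ideas and are not claimed as new. We cite these two preprints from memory and prove both lemmas in full. The new part is the treatment of arbitrary norms in Propositions 3 and 4.

**Communication-constrained estimation.** Kipnis and Duchi (2022) obtain the efficiency loss $\pi/2$ for a scalar Gaussian mean and one bit. Barnes, Han and Özgür (2020) bound the Fisher information trace of a $B$-bit message by $O(B/\sigma^2)$ and combine this with the van Trees inequality, as we do. Isik et al. (2023) use randomly rotated simplices for private mean estimation.

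| Work | Codes | Result |
|---|---|---|
| Flury (1990) | Two codewords | Exact quantizer |
| Barnes et al. (2020) | All $B$-bit encoders | Order of the Fisher information |
| Jiang et al. (2026) | One bit per selected coordinate | Exact scalar constant |
| Mulgund (2026) | Equal-norm codewords | Simplex optimality |
| This work | All encoders with $k\le d+1$ messages | Exact value and uniqueness |

## 3 Problem Formulation and the Simplex Optimum

Throughout, $k\ge2$ and $X\sim\mathcal N(0,I_d)$. A centered regular simplex of radius $r$ consists of vectors $ru_1,\dots,ru_k$ with $\|u_i\|=1$ and $\langle u_i,u_j\rangle=-1/(k-1)$ for $i\ne j$. It exists exactly when $k\le d+1$.

**Theorem 1 (Optimal Gaussian quantizer).** For all $c_1,\dots,c_k\in\mathbb R^d$,
$$\mathbb E\min_i\|X-c_i\|^2\ \ge\ d-Q_k .$$
Equality holds if and only if the $c_i$ form a centered regular simplex of radius $\sqrt{Q_k}$.

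**Corollary 2 (Most informative message).** Every randomized function $M$ of $X$ with at most $k$ values satisfies
$$\mathbb E\,\big\|\mathbb E[X\mid M]\big\|^2\le Q_k. \tag{2}$$
Hence the Fisher information about $\mu$ in any $k$-valued message computed from $\mu+\sigma X$ has trace at most $Q_k/\sigma^2$. For $k\le d+1$, equality is attainable at any given $\mu$.

Indeed, apply Theorem 1 to $c_i=\mathbb E[X\mid M=i]$, and note that the score of the message is $\mathbb E[X\mid M]/\sigma$.

To state the two steps of the proof, let $\phi,\Phi$ be the standard normal density and CDF, and define
$$a(s)=\frac{\phi(s)}{\Phi(s)},\qquad b(s)=s+a(s).$$
The function $b$ increases from $0$ to $\infty$. Let $Z_1,\dots,Z_k$ be independent standard normals. Put $\beta_i=b(Z_i)$ and $S=\max_iZ_i$. Integration by parts gives $e_k=k(k-1)\int\phi^2\Phi^{k-2}$, so $\mathbb E a(S)=e_k/(k-1)$. Set
$$\lambda=\sqrt k\,\mathbb E a(S),\qquad t_*=\mathbb E\max_i\beta_i=\frac{ke_k}{k-1},\qquad J(t_1,\dots,t_k)=\mathbb E\max_i\Big(t_i\beta_i-\frac{t_i^2}{2}\Big).$$
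Then $t_*^2-\lambda^2=Q_k$ and $\lambda^2=Q_k/(k-1)$.

**Proposition 3 (Decoupling).** For any codebook, with $t_i=\sqrt{\|c_i\|^2+\lambda^2}$,
$$\mathbb E\max_i\Big(\langle c_i,X\rangle-\frac{\|c_i\|^2}{2}\Big)\le J(t_1,\dots,t_k)-\frac{\lambda^2}{2}.$$

**Proposition 4 (Equal scales are optimal).** On $[0,\infty)^k$, the function $J$ has the unique maximizer $(t_*,\dots,t_*)$, with value $t_*^2/2$.

Since
$$\min_i\|X-c_i\|^2=\|X\|^2-2\max_i\big(\langle c_i,X\rangle-\|c_i\|^2/2\big),$$
the two propositions give the inequality in Theorem 1. For a regular simplex, $(\langle u_i,X\rangle)_i$ has the law of $\sqrt{k/(k-1)}\,(Z_i-\bar Z)_i$. Thus $\mathbb E\max_i\langle u_i,X\rangle=\sqrt{Q_k}$, and radius $\sqrt{Q_k}$ gives equality.

Appendix A collects estimates for the law of $\beta_i$. Appendices B and C prove the propositions, and Appendix D proves uniqueness.

**Interpretation of the variables $\beta_i$.** Adding one Gaussian coordinate of length $\lambda$ to every codeword leaves the expected maximum unchanged and makes the optimal simplex orthogonal. A half-line with endpoint $b(s)$, tilted by $e^{a(s)x}$, has Gaussian barycenter zero. Such tilted constraints are positively correlated whatever the angles between codewords. The added coordinate pays for the tilts.

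## 4 Joint Unbiased Compression

A public-coin code with $k$ messages consists of public randomness $U$, a randomized encoder $M=M(x,U)\in[k]$, and a decoder $\widehat x=\widehat x(M,U)$. It is pointwise unbiased if $\mathbb E[\widehat x\mid x]=x$ for every $x\in\mathbb R^d$. Over such codes, define
$$V_{d,k}(c)=\inf\ \sup_{\|\mu\|_2\le c\sigma\sqrt d}\ \mathbb E_{x\sim\mathcal N(\mu,\sigma^2I_d)}\|\widehat x\|^2 .$$

**Theorem 5 (Constant for joint unbiased coding).** Uniformly over $d\ge2$, $2\le k\le d+1$ and $c\ge0$,
$$V_{d,k}(c)=\frac{(1+c^2)\sigma^2d^2}{Q_k}\Big(1+O\big(\sqrt{\log d/d}\big)\Big).$$

The construction uses the **simplex message**. Draw a public Haar orthogonal matrix $O$, send $M=\arg\max_i\langle Ou_i,x\rangle$, and form the unit vector $D=Ou_M$. Rotational symmetry gives, for $x\neq 0$,
$$\mathbb E[D\mid x]=\gamma\frac{x}{\|x\|},\qquad \gamma=\frac{\sqrt{Q_k}}{\mathbb E\|X\|}\ge\sqrt{\frac{Q_k}{d}}. \tag{3}$$
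Randomization and a rarely used threshold code restore the norm without extra messages (Appendix E).

For comparison, at $c=0$ the coordinate construction of Jiang et al. has second moment $2.607\,\sigma^2d^2/B$.

## 5 Fixed-Bit Gaussian-Gradient Optimization

Let $\mathcal F$ be the class of $\alpha$-strongly convex, $L$-smooth functions on $\mathbb R^d$ whose minimizer $x^\star$ has norm at most $R$. Here $0<\alpha\le L<\infty$ and $0<R<\infty$.

A query at $x_n$ produces $g_n=\nabla f(x_n)+\sigma X_n$, with independent standard Gaussian $X_n$. The encoder sees $g_n$, the earlier messages and public randomness, and sends one of $k$ messages. Queries and the final estimate depend only on messages and public randomness.

**Theorem 6 (Exact asymptotic minimax constant).** For $2\le k\le d+1$,
$$\lim_{T\to\infty}\ T\ \inf_{T\text{-query protocols}}\ \sup_{f\in\mathcal F}\ \mathbb E\|\widehat x-x^\star\|^2=\frac{\sigma^2d^2}{\alpha^2Q_k}.$$
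Projected SGD with simplex messages attains the limit. The lower bound already holds for $f(x)=\frac\alpha2\|x-x^\star\|^2$.

The table lists the coefficient of $\sigma^2d^2/T$ in the squared error when $\alpha=1$. The last column is a nonasymptotic bound on Kim's quadratic family.

| $B$ | $Q_{2^B}$ | Optimum $1/Q_{2^B}$ | Coordinate signs, $\pi/(2B)$ | Jiang et al. |
|---|---|---|---|---|
| 1 | 0.637 | 1.571 | 1.571 | 3.218 |
| 2 | 1.413 | 0.708 | 0.785 | 1.609 |
| 3 | 2.316 | 0.432 | 0.524 | 1.073 |
| 4 | 3.327 | 0.301 | 0.393 | 0.804 |

## 6 Discussion

Joint coding helps as soon as there are two bits: a tetrahedron carries more information than two coordinate signs. Since $Q_{2^B}\sim2B\ln2$, the gain over coordinate signs tends to $\pi\ln2\approx2.18$ as $B$ grows.

The optimal cells are cones, so the simplex message needs no dynamic range. Its mean points along the gradient even far from the minimizer. This is why Theorem 6 needs no separate localization phase.

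We do not determine the optimal quantizer for $k>d+1$, the exact value of $V_{d,k}(c)$ at finite $d$, or the unbiased-coding constant for a cube of means.

## 7 Conclusion

The regular simplex is the unique optimal quantizer of the standard Gaussian whenever the dimension admits it. Its squared radius $Q_k$ governs Fisher information, unbiased compression and strongly convex optimization under a budget of $k$ messages.

**Reproducibility and AI use.** Decimals in the proofs are exact or rounded in the safe direction, and no computer search is used. This paper was written by an AI system and has not been independently refereed.

## Appendix A. Truncated-Normal Preliminaries

We have $da/ds=-ab$ and $db/ds=\tau:=1-ab\in(0,1)$. Here $\tau$ is the variance of a standard normal conditioned to lie below $s$.

Regard all quantities as functions of $b>0$, with primes denoting $d/db$. The CDF of $\beta_i$ is $F(b)=\Phi(s)$. Define
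$$m=1-\tau,\qquad \ell=-\log F,\qquad h=\frac{F'}{F}=\frac a\tau,\qquad \kappa=-\frac{h'}h,$$
$$q=\frac{b^2-\tau}{\tau^2},\qquad H=bh=\frac m\tau,\qquad g=b^3h .$$
Direct differentiation gives
$$b\kappa=q+1,\qquad b\tau'=mq\tau,\qquad H'=-hq,\qquad bg'=g(2-q),$$
$$bq'=H(2-q)+2(q+1)-2mq^2. \tag{4}$$
We also use the algebraic identities
$$b^2=\tau(1+q\tau),\quad g=m(1+q\tau),\quad m=\frac g{g+b^2},\quad q=\frac{(g+b^2)(g+b^2-1)}{b^2}. \tag{5}$$
The Mills-ratio expansion gives $\tau=b^2+O(b^4)$, $q=2-2b^2+O(b^4)$ and $g=1+b^2+O(b^4)$ as $b\downarrow0$. These supply the initial conditions for the comparisons below.

**Lemma 7.** The following hold.

1. $q\ge1.9$ and $\kappa\ge\max\{2.39,b\}$. For $b\ge5/3$, $q\ge3$.
2. $g\ge1$ on $(0,1]$, and $g$ is nonincreasing on $[1,\infty)$. If $g(b)>1$, then $b<1.39$.
3. $H$ is decreasing and convex.
4. $-\kappa'\le\min\{-h',\ -H',\ 2.7\,b^{-3}\}$.

*Proof.* **Upper barriers.** We first show
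$$q\le2+\frac{2\tau}{5m},\qquad q\le2+\frac{5\tau^2}{8m}. \tag{6}$$
It suffices to check that $b$ times the derivative of the left side minus the right side is negative at any point of equality. For the first barrier, (4) shows that this quantity is
$$N(m):=2.88-5.12m-0.16/m^2 .$$
It is negative because $2.56m+2.56m+0.16/m^2>3$ by AM–GM.

For the second barrier, put $e=5\tau^2/(8m)$. The quantity is
$$\big(-2+\tfrac{59}8\tau-\tfrac{25}4\tau^2\big)-(1+3m)e^2 .$$
The first term is negative for $\tau\le0.42$, at most $0.094$ for $\tau\le0.475$, and always at most $0.176$. The subtracted term increases with $\tau$. It exceeds $0.098$ at $0.42$ and $0.185$ at $0.475$. This proves (6).

**Part 1.** At $q=1.9$, (4) gives $bq'=0.1/\tau+7.22\tau-1.52>0$ by AM–GM. Hence $q\ge1.9$.

By (5), $bg'=g(2-q)$ is a scalar ODE for $g$. The function $1-b^2/8$ is a subsolution, since substituting it gives
$$g(2-q)-bg'=(7b^2-24)^2/512\ge0 .$$
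Thus $g\ge1-b^2/8$, and (5) yields $q+1\ge\frac{15}8+\frac{49}{64}b^2$. This gives $\kappa\ge2.39$, and $q\ge3$ for $b\ge5/3$. Also $q\ge b^2-1$ by (5), so $\kappa\ge b$.

**Part 2.** The constant $1$ is a subsolution on $(0,1]$, so $g\ge1$ there and $q(1)\ge2$. By (5) and (6),
$$g\le1+\tau-\tfrac85\tau^2\le\tfrac{37}{32}.$$
For $b\ge1$ we therefore have $m<3/4$, so $bq'=6-8m>0$ whenever $q=2$. Hence $q\ge2$ and $g'\le0$ on $[1,\infty)$. If $g>1$, then $\tau<5/8$ and $b^2=g\tau/m<1.93$.

**Part 3.** We have $H'=-hq<0$ and
$$-bH''/h=(2-q)(H+q+1)-2mq^2 .$$
This is negative when $q\ge2$.

For the other case, note that $q\ge2-3\tau$. Indeed this barrier decreases, while at a contact point $bq'\ge5.8-5m>0$. If $q<2$, then $b<1$ and $m\ge1/2$. The displayed expression is then at most $3m+0.3-7.2m<0$.

**Part 4.** By (4),
$$\Delta:=-b^2\kappa'=2mq^2+H(q-2)-q-1 .$$
For fixed $\tau$, this is convex in $q$ and negative at $q=0$. At the first barrier in (6) it equals
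$$\Delta_1=5.12m+0.36-0.08/m .$$

*First bound.* It is equivalent to $2mq^2-q-1\le3H$. By convexity it suffices to check the first barrier, where the left side is $5.12m-0.04-0.08/m$. AM–GM gives $3H\ge6m-0.52$ and $0.88m+0.08/m>0.48$, which proves it.

*Second bound.* It is equivalent to
$$\Xi:=\frac{\Delta}{mq}=2q+\frac{q-2}{\tau q}-\frac{q+1}{mq}\ \le\ \sqrt{q+1/\tau}.$$
The left side minus the right side increases in $q\ge1.9$, so we may check either barrier.

For $m\le0.36$ use the first. There
$$\Xi=3.2-\frac{0.2}m-\frac{0.6}{0.4+1.6m}<2.04,\qquad q+\frac1\tau=1.6+\frac{0.4}m+\frac1\tau\ge1.6+(1+\sqrt{0.4})^2>2.04^2 .$$

For $\tau\le0.64$ use the second. There
$$\Xi=4+\frac{\frac54\tau^2-1}{m}-\frac{1-\frac58\tau}{2m+\frac58\tau^2}\ \le\ \bar\Xi:=\frac56+\frac{17m}{12}+\frac1{4m},$$
because $2+\tau-5\tau^2\ge0$ makes the subtracted fraction at least $\frac12+\frac\tau6$. In this range $2\le\bar\Xi\le2.5$, so $\bar\Xi^2\le5\bar\Xi-6$. With $x=\tau-\frac12\in(-0.5,0.14]$,
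$$24\tau m\big(q+1/\tau-5\bar\Xi+6\big)=0.625-0.25x+15.5x^2(1-10x)>0.46 .$$

*Third bound.* We need $b\Delta\le2.7$. For $m\ge0.28$, the second bound and (6) give
$$b\Delta\le mq(1+q\tau)\le1.52+2.88m-2.56m^2+0.16/m .$$
The right side has derivative $N(m)<0$ and is below $2.7$ at $m=0.28$.

For $m\le0.28$, we have $\Delta\le\max\{0,\Delta_1\}\le5.53m$ and $b^2\le\tau(1+q)\le0.82/m$. Hence $b\Delta\le5.53\sqrt{0.82m}<2.7$. ∎

## Appendix B. Proof of the Decoupling Inequality

Šidák's inequality states that every centered Gaussian vector $V$ satisfies
$$\mathbb P(|V_i|\le r_i\ \forall i\le k)\ge\mathbb P(|V_i|\le r_i\ \forall i<k)\ \mathbb P(|V_k|\le r_k).$$
Iteration and the layer-cake formula give $\mathbb E\prod_i\psi_i(V_i)\ge\prod_i\mathbb E\psi_i(V_i)$ for nonnegative even log-concave $\psi_i$.

**Lemma 8 (Centered product inequality).** Let $\xi$ be a centered Gaussian vector with unit variances. Let each $f_i\ge0$ be log-concave, with $f_i\phi$ a probability density of mean zero. Then $\Pi(f):=\mathbb E\prod_if_i(\xi_i)\ge1$.

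*Proof.* Define
$$(\mathcal Tf)(u)=\int f\Big(\frac{u+v}{\sqrt2}\Big)f\Big(\frac{u-v}{\sqrt2}\Big)\phi(v)\,dv .$$
Write two independent copies of $\xi$ as $(U\pm V)/\sqrt2$, where $U,V$ are again independent copies. Given $U$, each product of two factors $f_i$ is even and log-concave in $V_i$. Šidák's inequality gives $\Pi(f)^2\ge\Pi(\mathcal Tf)$.

By Prékopa's theorem, $\mathcal Tf_i$ is log-concave. Moreover, $(\mathcal T^nf_i)\phi$ is the density of $2^{-n/2}$ times a sum of $2^n$ independent variables with the bounded density $f_i\phi$. By the local central limit theorem, it converges uniformly to a centered Gaussian density. Fatou's lemma gives $\liminf_n\Pi(\mathcal T^nf)>0$. Now let $n\to\infty$ in $\Pi(f)\ge\Pi(\mathcal T^nf)^{2^{-n}}$. ∎

Put $G=\ell-a^2/2$, as a function of $b$. Then $G'=-a$. So $G$ is positive and convex, with $G(\infty)=0$ and $G(0+)=\infty$. Also $dG/d\ell=\tau$. Since $\tau$ increases and $\ell$ decreases with $b$, **$G$ is a concave function of $\ell$**.

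**Lemma 9 (Orthant bound).** Let $W$ be a standard Gaussian vector and let $n_1,\dots,n_k$ be unit vectors. If $r_i+\langle n_i,v\rangle>0$ for all $i$, then
$$\log\mathbb P(\langle n_i,W\rangle\le r_i\ \forall i)\ge-\sum_iG\big(r_i+\langle n_i,v\rangle\big)-\frac{\|v\|^2}2 .$$

*Proof.* As a function of $v$, the right side tends to $-\infty$ at the boundary of its domain and at infinity. We may therefore take $v$ to be its maximizer. Write $r_i+\langle n_i,v\rangle=b(s_i)$ and $a_i=a(s_i)$. Stationarity gives $v=\sum_ia_in_i$.

The function
$$f_i(x)=\frac{e^{a_ix-a_i^2/2}}{\Phi(s_i)}\,\mathbf 1\{x\le b(s_i)\}$$
satisfies the assumptions of Lemma 8, since $f_i\phi$ has mean $a_i-\phi(s_i)/\Phi(s_i)=0$. Shifting $W$ by $v$ gives
$$1\le\mathbb E\prod_if_i(\langle n_i,W\rangle)=e^{\|v\|^2/2+\sum_iG(b(s_i))}\ \mathbb P(\langle n_i,W\rangle\le r_i\ \forall i).\qquad∎$$

*Proof of Proposition 3.* Let $W=(X,Z_0)$, with $Z_0$ an independent standard normal, and let $n_i=(c_i,\lambda)/t_i$. Put
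$$Y=\max_i\Big(t_i\langle n_i,W\rangle-\frac{t_i^2}2\Big)=\max_i\Big(\langle c_i,X\rangle-\frac{\|c_i\|^2}2\Big)+\lambda Z_0-\frac{\lambda^2}2 .$$
The maximum defining $J$ has CDF
$$P(y)=\prod_iF(b_i(y)),\qquad b_i(y)=\frac y{t_i}+\frac{t_i}2, \tag{7}$$
where $F=0$ on $(-\infty,0]$.

Define $y(s)$ by $P(y(s))=\Phi(s)^k$. Then the numbers $\ell(b_i(y(s)))$ have average $\ell(b(s))$. Concavity of $G$ in $\ell$ gives
$$\sum_iG(b_i(y(s)))\le kG(b(s))=-k\log\Phi(s)-\frac k2a(s)^2 .$$
Lemma 9 with $v=(0,\sqrt k\,a(s))$ now yields
$$\mathbb P\big(Y\le y(s)-\lambda\sqrt k\,a(s)\big)\ge\Phi(s)^k. \tag{8}$$
This bounds every quantile of $Y$. The variable $\Phi(S)^k$ is uniform and $y(S)$ has CDF $P$, so
$$\mathbb EY\le\mathbb Ey(S)-\lambda\sqrt k\,\mathbb Ea(S)=J-\lambda^2 .$$
Adding $\lambda^2/2$ finishes the proof. ∎

## Appendix C. Proof That Equal Scales Are Optimal

### C.1 Stationarity

The scores $t_i\beta_i-t_i^2/2$ are bounded above by the integrable variable $\max_i\beta_i^2/2$. Sending $t_i\to\infty$ deletes the $i$th score, and $J\to-\infty$ if all scores are deleted. Restoring a deleted score strictly increases $J$, because $\beta_i$ is unbounded. Hence a finite maximizer exists. All its coordinates are positive, since at $t_i=0$ the right derivative is $\mathbb E[\beta_i;\text{ all other scores}\le0]>0$.

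Fix a maximizer with $t_1\le\dots\le t_k$, and let $I$ be the winning index. Stationarity says
$$t_i=\mathbb E[\beta_i\mid I=i]. \tag{9}$$
Write $t=t_1$. Conditioning on a win tilts the law of $\beta_1$ by an increasing function. Also $b(s)$ is convex. Hence $t\ge\mathbb E\beta_1\ge b(0)>0.79$. Averaging (9) gives $t\le\mathbb E\beta_I\le t_*$.

By Lemma 7(4), $(\log F')''=h'-\kappa'\le0$. So $\max_i\beta_i$ has a log-concave density. Such a variable exceeds its mean with probability at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007). Therefore $k\ell(t)\ge k\ell(t_*)\ge0.458$. Lemma 7(1) gives $\ell(t)=\int_t^\infty h\le h(t)/\max\{2.39,t\}$, and so
$$k\,h(t)\ge\max\{1.09,\ 0.458\,t\}. \tag{10}$$

**Lemma 10.** For $0<u\le t$,
$$(k-1)g(u)\ge\begin{cases}0.3\,t^5,&u\le5/3,\\ 0.42\,t^4,&u\ge5/3.\end{cases}$$

*Proof.* If $u\ge5/3$, then $g(t)\le g(u)\le1$. By (10),
$$(k-1)g(u)\ge\max\{1.09t^3,\ 0.458t^4\}-1 .$$
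The second entry suffices for $t\ge2.3$. On $[5/3,2.3]$, the concave function $1.09-t^{-3}-0.42t$ is positive at both endpoints, so the first entry suffices.

If $u\le5/3$, put $b_0=\min\{t,5/3\}$. Then $g(u)\ge\min\{1,g(b_0)\}$.

Suppose first that $g(b_0)>1$. Then $t<1.39$ and $0.3t^5<2$, which settles $k\ge3$. For $k=2$ we have $t\le t_*=2/\sqrt\pi$, so $0.3t^5<1$.

Suppose next that $g(b_0)\le1$. By (10) and $\kappa\ge2.39$,
$$kg(b_0)\ge K:=1.09\,b_0^3\,e^{2.39(t-b_0)},\qquad\text{so}\qquad(k-1)g(u)\ge\max\{K/2,\ K-1\}.$$

- For $t\le4/3$, $K/2\ge0.3t^5$.
- On $[4/3,5/3]$, the concave function $1.09-t^{-3}-0.3t^2$ is positive at both endpoints, so $K\ge1+0.3t^5$.
- This inequality persists for $t\ge5/3$, because the logarithmic derivative of $1+0.3t^5$ is at most $4(3/40)^{1/5}<2.39$. ∎

### C.2 Comparing the smallest and largest scales

Suppose that $\delta=t_k-t>0$. Put $\varepsilon=\delta/t$ and $\rho=1+\varepsilon$. The conditional densities of $\beta_1$ given $I=1$, and of $\beta_k-\delta$ given $I=k$, are proportional to
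$$p_-(z)=h(z)P(y_-),\qquad p_+(z)=h(z+\delta)P(y_+),$$
where $y_-=tz-t^2/2$ and $y_+=t_k(z+\delta)-t_k^2/2$.

**Lemma 11 (Monotone likelihood ratio).** The ratio $\mathcal R=p_+/p_-$ is nonincreasing on $(0,\infty)$.

This lemma implies Proposition 4. By (9), both conditional laws have mean $t$. The function $p_+$ is also positive just to the left of zero. Therefore
$$0=\int(z-t)p_+=\int_{z\le0}(z-t)p_++\int_{z>0}(z-t)\big(\mathcal R(z)-\mathcal R(t)\big)p_-<0,$$
a contradiction. So all scales are equal, and $J(t,\dots,t)=tt_*-t^2/2$ is uniquely maximized at $t_*$.

### C.3 Proof of Lemma 11

Fix $z>0$. With $b_j$ as in (7), set
$$u_j=b_j(y_-),\qquad w_j=b_j(y_+),\qquad T_j=\frac t{t_j}\big(h(u_j)-\rho h(w_j)\big).$$
Then $(\log\mathcal R)'=\mathcal D-\sum_jT_j$, where $\mathcal D=\kappa(z)-\kappa(z+\delta)$. We must show
$$\mathcal D\le\sum_jT_j. \tag{11}$$

Put $\zeta=z+\delta/2$, $\theta=\delta/(2\zeta)\in(0,1)$ and $\nu=\zeta/t$. Then $\varepsilon=2\nu\theta$ and $y_+-y_-=\delta\zeta$. The extreme indices satisfy
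$$u_1=z=\zeta(1-\theta),\qquad v:=w_1=z+\nu\delta\ge\rho z,$$
$$u:=u_k=\zeta(1/\rho+\theta),\qquad w:=w_k=z+\delta=\zeta(1+\theta).$$
For every $j$,
$$\frac{w_j}{u_j}=\frac{y_++t_j^2/2}{y_-+t_j^2/2}\ \ge\ \Lambda:=\frac wu=\frac{\rho(1+\theta)}{1+\rho\theta}\ \ge\ \frac{2\rho}{1+\rho}. \tag{12}$$

**Every $T_j$ is nonnegative.** For $\rho\le3$, use $\kappa\ge2.9/b$ and (12). The function $2.9\log\frac{2\rho}{1+\rho}-\log\rho$ is concave in $\log\rho$ and nonnegative at $\rho=1$ and $\rho=3$. For $\rho\ge3$, use
$$\log\frac{h(u_j)}{h(w_j)}\ge2.39(w_j-u_j)\ge2.39\,\frac{\varepsilon^2t}{2\rho}\ge0.62\,\varepsilon\ge\log\rho .$$

Since $v\ge\rho z$ and $H$ is convex and decreasing, we also have
$$T_1\ge\frac{H(z)-H(v)}z\ge\frac{\min\{1,\nu\}}z\big(H(z)-H(w)\big). \tag{13}$$

**Case 1: $z\le\min\{1,\nu\}$.** Lemma 7(4) and (13) give $\mathcal D\le H(z)-H(w)\le T_1$.

**Case 2: $z>\min\{1,\nu\}$, and either $\nu\ge1$ or $u>t$.** Lemma 7(4) gives $\mathcal D\le h(z)-h(w)$, so
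$$T_1+T_k-\mathcal D\ge h(u)/\rho-\rho h(v).$$
We have $v-u=\varepsilon(u+z-t)$ and $\kappa\ge2.39$. Thus it suffices to prove
$$u+z-t\ge0.84\,\frac{\log\rho}\varepsilon. \tag{14}$$

Suppose $\nu\ge1$. Then $z>1$ and $u+z-t=\zeta/\rho+(\zeta-t)$. For $\varepsilon\ge2$, we have $\zeta-t\ge z>1$, which gives (14). For $\varepsilon\le2$, combine
$$\zeta\ge1+0.39\varepsilon\ge0.84(1+\varepsilon/2)\qquad\text{and}\qquad\frac{\log\rho}\varepsilon\le\frac{1+\varepsilon/2}\rho .$$

Suppose $\nu<1$ and $u>t$. Then $1/\rho+\varepsilon/2>1$, so $\varepsilon>1$. Hence $t<u<3\zeta/2$, and
$$u+z-t>z>\nu>\tfrac23>0.84\log2 .$$
This gives (14).

**Case 3: $\nu<1$, $z>\nu$ and $u\le t$.** Put $\chi=z/\nu=t(1-\theta)>1$. By (13) and Lemma 7(4), $T_1\ge\chi^{-1}\int_z^w(-\kappa')_+$. The third bound of Lemma 7(4) then gives
$$\mathcal D-T_1\le\Big(1-\frac1\chi\Big)\int_z^w\frac{2.7}{b^3}\,db=\frac\varepsilon{w^3}\,E,\qquad E:=2.7\,t\Big(1-\frac1\chi\Big)\frac{1+\theta}{(1-\theta)^2}.$$
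Since $1-1/\chi\le\min\{\frac{27}{256}\chi^3,\frac{256}{3125}\chi^4\}$,
$$E\le\min\big\{0.285\,t^4(1-\theta^2),\ \ 0.222\,t^5(1-\theta)^2(1+\theta)\big\}. \tag{15}$$
It remains to prove $(k-1)T_j\ge\varepsilon E/w^3$ for each $j\ge2$.

Because $z<t$, we have $2y_-<t^2$. So $u_j$ increases with $t_j$, and $u_j\le u\le t$. Let $p=4$ if $u_j\ge5/3$, and $p=2.9$ otherwise. Then $\kappa\ge p/b$ on $[u_j,\infty)$, and (12) gives
$$T_j\ge\frac{g(u_j)}{\rho u^3}\big(1-\rho\Lambda^{-p}\big)=\frac\varepsilon{w^3}\,g(u_j)\,C_p,\qquad C_p:=\frac{\Lambda^3/\rho-\Lambda^{3-p}}\varepsilon. \tag{16}$$

Put $A=1+\rho\theta$. Since $\rho\le1+2\theta$, we have $A\le1+\theta+2\theta^2\le4$. Expanding, and using $\rho\ge A/(1+\theta)$,
$$C_3=\frac{A+\rho(1+2\theta-\rho\theta^3)}{A^3}\ge\frac1{A^2}+\frac{\rho^2(1-\theta^3)}{A^3}\ge\frac1{A^2}+\frac{3(1-\theta)}{4A}.$$

*If $p=4$,* then $C_4=C_3+1/(\rho(1+\theta))$, so
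$$C_4\ge\frac1{(1+\theta+2\theta^2)^2}+\frac1{(1+\theta)(1+2\theta)}\ge(1-\theta^2)\Big(\frac1{3.67}+\frac1{2.28}\Big)\ge0.7(1-\theta^2).$$
Here $3.67$ bounds $(1-\theta^2)(1+\theta+2\theta^2)^2$, which is maximal at $\theta^2=1/2$. Likewise $2.28$ bounds $(1-\theta^2)(1+\theta)(1+2\theta)$, which is maximal where $8\theta^2+\theta=3$. Since $0.42\cdot0.7>0.285$, Lemma 10, (15) and (16) give the claim.

*If $p=2.9$,* use $\Lambda^{0.1}-1\le0.1(\Lambda-1)=0.1\varepsilon/A$. With $\omega=(1-\theta)A$,
$$C_{2.9}\ge C_3-\frac{0.1}A\ge(1-\theta)^2\Big(\frac{0.6}{\omega^2}+\frac{0.75}\omega\Big).$$
Now $\omega\le1+\theta^2-2\theta^3\le28/27$, so the last bracket is at least $1.28$. For $\theta\ge0.7$ we have $\omega\le0.804$, and the bracket is at least $1.8$. In both ranges,
$$C_{2.9}\ge0.74(1-\theta)^2(1+\theta).$$
Since $0.3\cdot0.74=0.222$, Lemma 10, (15) and (16) again give the claim.

This proves (11). ∎

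## Appendix D. Equality Cases

Suppose equality holds in Theorem 1. Proposition 4 gives $t_i=t_*$, so $\|c_i\|^2=Q_k$ for all $i$.

The variable $Y$ has a continuous distribution, so (8) must be an equality for almost every $s$. Fix such an $s$. The functions $f_i$ in the proof of Lemma 9 then satisfy $\Pi(f)=1$. Thus both inequalities in $\Pi(f)^2\ge\Pi(\mathcal Tf)\ge1$ are equalities.

For these $f_i$, the first doubling step applies Šidák's inequality to the box $|V_i|\le\sqrt2\,b(s_i)-U_i$. With positive probability all its sides are positive. Hence Šidák's product bound is an equality for some bounded box with positive half-widths $r_i$.

The probability of a centered bivariate rectangle has derivative $2[\phi_\varrho(r_i,r_j)-\phi_\varrho(r_i,-r_j)]$ in the correlation $\varrho$, where $\phi_\varrho$ is the bivariate normal density. This derivative has the sign of $\varrho$. Removing the other coordinates first, we see that any nonzero correlation makes the product bound strict.

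Therefore $\langle n_i,n_j\rangle=0$ for $i\ne j$. Equivalently, $\langle c_i,c_j\rangle=-\lambda^2=-Q_k/(k-1)$. ∎

## Appendix E. Proof of the Unbiased Compression Theorem

By scaling, take $\sigma=1$. Put $\eta=2\sqrt{\log d}$.

**Converse.** We may assume a deterministic decoder, since taking its conditional mean preserves unbiasedness and lowers the second moment. Let $V<\infty$ be the worst-case second moment of the code.

Draw $\mu\sim\mathcal N(0,c_0^2I_d)$ with $c_0=c/(1+\eta/\sqrt d)$. The input $x$ then has law $\mathcal N(0,vI_d)$, where $v=1+c_0^2$. By Gaussian concentration, the event $\mathcal E=\{\|\mu\|\le c\sqrt d\}$ fails with probability at most $d^{-2}$. Cauchy–Schwarz gives $\mathbb E[\|x\|^2;\mathcal E]\ge v(d-2)$.

Fix the public randomness, and put $\pi_i=\mathbb P(M=i\mid\mathcal E)$ and $z_i=\mathbb E[x;M=i,\mathcal E]$. On $\mathcal E^c$, replace $M$ by an independent draw from $\pi$. By symmetry $\mathbb E[x;\mathcal E^c]=0$, so the new message has probabilities $\pi_i$ and first moments $z_i$. Inequality (2) gives
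$$\sum_i\|z_i\|^2/\pi_i\le vQ_k .$$
Unbiasedness and Cauchy–Schwarz now give
$$v(d-2)\le\mathbb E[\langle x,\widehat x\rangle;\mathcal E]=\mathbb E_U\sum_i\langle z_i,\widehat x(i,U)\rangle\le\sqrt{vQ_kV}.$$
Thus $V\ge v(d-2)^2/Q_k$.

**Achievability.** Put $r_0=\sqrt{(1+c^2)d}+\eta$. We combine two codes.

The first sends the simplex message with probability $\min\{\|x\|/r_0,1\}$, and a uniform index otherwise. It decodes $r_0Ou_M/\gamma$. By (3) and $\sum_iu_i=0$, its mean is $\min\{\|x\|,r_0\}\,x/\|x\|$. Its second moment is at most $r_0^2d/Q_k$.

The second is a random-threshold code in the manner of Jiang et al. It draws a public uniform unit vector $n$ and a public $r\sim\mathrm{Exp}(1)$. It reports whether both $\|x\|>r_0+r$ and $\langle n,x\rangle>0$ hold. If so it decodes $e^rn/\gamma_1$, where $\gamma_1=\mathbb E(n_1)_+\ge(2\pi d)^{-1/2}$. Otherwise it decodes zero. Its mean is $(\|x\|-r_0)_+\,x/\|x\|$. By Gaussian concentration, its second moment is at most
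$$\pi d\int_0^\infty e^{r-(\eta+r)^2/2}\,dr=O(1/d).$$

Publicly choose the two codes with probabilities $1-1/d$ and $1/d$, and divide the output by the probability of the chosen code. The result is pointwise unbiased. Its second moment is at most
$$\frac{r_0^2\,d}{(1-1/d)\,Q_k}+O(1).$$
Since $Q_k\le d$, Theorem 5 follows. ∎

## Appendix F. Proof of the Optimization Theorem

Write $V=\sigma^2d^2/(\alpha^2Q_k)$.

**Lower bound.** For $f(x)=\frac\alpha2\|x-x^\star\|^2$, the observation is $\alpha(x_n-x^\star)+\sigma X_n$. Given the past, Corollary 2 bounds the trace of each message's Fisher information about $x^\star$ by $\alpha^2Q_k/\sigma^2$. By the chain rule, the transcript has at most $T$ times this amount.

Fix a smooth prior supported in the ball of radius $R$, with finite Fisher information trace $I_0$. The multivariate van Trees inequality (Gill and Levit, 1995) gives
$$\mathbb E\|\widehat x-x^\star\|^2\ge\frac{d^2}{T\alpha^2Q_k/\sigma^2+I_0}=\frac{V-o(1)}T .$$

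**Upper bound.** Let $D_n$ be the simplex message for $g_n$, with a fresh rotation. Start at $x_1=0$ and iterate
$$x_{n+1}=\operatorname{Proj}_{\{\|x\|\le R\}}\Big(x_n-\frac{\sigma d}{\alpha n\sqrt{Q_k}}\,D_n\Big).$$

By (3), the mean of $D_n$ when $\nabla f(x_n)=v$ is $\gamma\nabla_v\mathbb E\|v+\sigma X\|$. This is the gradient of a smooth, strictly convex, radial function. By Gaussian integration by parts, its Jacobian at zero is $\sqrt{Q_k}\,I_d/(\sigma d)$. So the mean equals
$$\frac{\sqrt{Q_k}}{\sigma d}\,\psi(\|v\|)\,v,$$
where $\psi$ is continuous and positive, and $\psi(0)=1$.

Let $A_n=\|x_n-x^\star\|^2\le4R^2$ and $\psi_n=\psi(\|\nabla f(x_n)\|)$. Since $\|\nabla f(x_n)\|\le L\sqrt{A_n}$, we have $\psi_n\ge\underline\psi>0$. All constants and limits below are uniform over $f\in\mathcal F$. Strong convexity and nonexpansiveness of the projection give
$$\mathbb EA_{n+1}\le\mathbb EA_n-\frac2n\mathbb E[\psi_nA_n]+\frac V{n^2}. \tag{17}$$
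In particular $\mathbb EA_n\to0$.

Choose an integer $p\ge2$ with $2p\underline\psi>1$. Expanding the $p$th power of the squared distance before projection gives
$$\mathbb EA_{n+1}^p\le\Big(1-\frac{2p\underline\psi}n\Big)\mathbb EA_n^p+\frac{C(\mathbb EA_n^{p-1}+1/n)}{n^2}.$$
The last term is $o(n^{-2})$, so $\mathbb EA_n^p=o(1/n)$.

For $0<\eta<1/2$, continuity of $\psi$ gives $\psi_nA_n\ge(1-\eta)A_n-C_\eta A_n^p$. Then (17) becomes
$$\mathbb EA_{n+1}\le\Big(1-\frac{2-2\eta}n\Big)\mathbb EA_n+\frac{V+o(1)}{n^2}.$$
Hence $\limsup_n n\sup_f\mathbb EA_n\le V/(1-2\eta)$. Letting $\eta\downarrow0$ proves Theorem 6. ∎
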